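\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\mat}{\boldsymbol}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\tv}[1]{\lVert #1\rVert_{\text{\tiny TV}}}
\newcommand{\E}[1]{\mathbb{E}\{#1\}}
\newcommand{\Eb}[1]{\mathbb{E}\bigl\{#1\bigr\}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Short Proofs for Communication and\\ Interference Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blasco-Serrano, Thobaben, and Skoglund determined the rates at which one can communicate over a finite-alphabet memoryless channel while prescribing the type of the sequence seen by an outside observer. We give a short, self-contained proof of their theorem. The converse applies Jensen's inequality once and then uses that the claimed region is closed. The direct part applies Markov's inequality and the weak law of large numbers. No auxiliary lemma, typical set, or entropy inequality is needed. We also reprove their inner bound for two coordinated transmitters with orthogonal links. There, one elementary lemma of Li and Anantharam, proved here in full, replaces the covering, packing, and strong Markov lemmas.
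\end{abstract}

\section{Introduction}
A transmitter is heard by other devices besides its own receiver. Blasco-Serrano, Thobaben, and Skoglund \cite{BTS14} proposed to describe the effect on such a device by the type of the sequence that reaches it, in the spirit of empirical coordination \cite{CPC10}. Their main theorem \cite[Theorem~6]{BTS14} concerns one link over a memoryless channel with finite alphabets. It says that the best rate compatible with a target type is the largest mutual information among the input distributions that produce this type. Their converse starts with Fano's inequality and a time-sharing variable. Four lemmas, involving a finite cover of a set of distributions and conditional typicality, then show that the average codeword type approaches the admissible input distributions. For the direct part they refer to Shannon's coding theorem.

In this note we prove the same theorem from first principles. The converse rests on one observation: the rate of \emph{any} code, reduced to account for its errors, and its \emph{own} expected interference type form a point of the claimed region. That region is closed, so we can pass to the limit without studying the admissible inputs. The rate bound itself comes from a single use of Jensen's inequality. This step replaces Fano's inequality, data processing, the chain rule, and the time-sharing variable together.

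We know of no later proof of this theorem. The closest later results are those of Cervia, Oechtering, and Skoglund \cite{COS20} on the strong-coordination version of the model, and of Le~Treust \cite[Sec.~III-D]{LT17} on sending a message while coordinating with a source. Both use Fano-type converses. The tools that we use are not new, and our contribution is the shorter route. Expected types are standard in coordination converses \cite{CPC10}. They appear together with compactness in \cite[Lemma~7]{BTS14}, where the purpose is only to show that an admissible input exists. Our Jensen step is a change-of-measure form of Fano's argument (see \cite{GMS17,LHV18}), taken against a product output distribution as in the meta-converse \cite{PPV10}. We bound the decoding error by Markov's inequality following Lomnitz and Feder \cite{LF12}.

We also treat the second result of \cite{BTS14}, an inner bound for two transmitters with orthogonal links and a one-way coordination link. Here we use the sampling method of Li and El~Gamal \cite{LE17} and the matching lemma of Li and Anantharam \cite{LA18}, in a finite form similar to that of Liu and Li \cite{LL24}.

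After fixing notation, we prove the capacity theorem in Section~\ref{sec:single} and the inner bound in Section~\ref{sec:multi}. Section~\ref{sec:concl} concludes.

\subsection{Preliminaries}
All alphabets are finite, rates are nonnegative, and logarithms have base $2$. We write $\mat{x}^n=(x_1,\ldots,x_n)$ and $[x]^+=\max(x,0)$. The $n$-fold product of a probability mass function (pmf) or channel $P$ is $P^n$.

\begin{definition}[Type and total variation]
The type of $\mat{z}^n$ is the pmf $T_{\mat{z}^n}(z)\triangleq\frac1n\sum_{i}\ind{z_i=z}$. For two pmfs, $\tv{P-Q}\triangleq\frac12\sum_z\abs{P(z)-Q(z)}$.
\end{definition}

\begin{definition}[Information density]
Given a pmf $P_{A,B}$, let
\begin{align*}
\imath(\mat{a}^n;\mat{b}^n)\triangleq\sum_{i=1}^n\log\frac{P_{A,B}(a_i,b_i)}{P_A(a_i)P_B(b_i)}.
\end{align*}
The mean of one summand under $P_{A,B}$ is $I(A;B)$.
\end{definition}

If the pairs $(A_i,B_i)$ are i.i.d.\ with pmf $P_{A,B}$, the weak law of large numbers gives
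\begin{align}
\tfrac1n\imath(\mat{A}^n;\mat{B}^n)\to I(A;B),\qquad \tv{T_{\mat{B}^n}-P_B}\to0\label{eq:lln}
\end{align}
in probability. For uniformly bounded nonnegative variables, convergence to $0$ in probability is the same as convergence of the mean to $0$. We use this without further comment.

\section{Single User}\label{sec:single}
A memoryless channel $P_{Y,Z|X}$ delivers $Y$ to the receiver and $Z$ to the observer. The two outputs may be dependent given $X$. The model is that of \cite{BTS14}.

\begin{definition}[Code]
An $(n,2^{nR})$-code has a message $M$ uniform on $\mathcal{M}=\{1,\ldots,\lceil2^{nR}\rceil\}$, an encoder $\mat{x}^n:\mathcal{M}\to\mathcal{X}^n$, and a decoder $\hat m:\mathcal{Y}^n\to\mathcal{M}\cup\{e\}$. We put $\mat{X}^n=\mat{x}^n(M)$ and $\hat M=\hat m(\mat{Y}^n)$.
\end{definition}

\begin{definition}[Achievability]
A pair $(R,G_Z)$ is achievable if, along some sequence of $(n,2^{nR})$-codes, $\Pr(\hat M\ne M)\to0$ and $\tv{T_{\mat{Z}^n}-G_Z}\to0$ in probability. Equivalently, the \emph{loss}
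\begin{align}
\Delta\triangleq\Pr(\hat M\ne M)+\E{\tv{T_{\mat{Z}^n}-G_Z}}\label{eq:loss}
\end{align}
tends to $0$. The closure of the set of achievable pairs is the communication-interference capacity region $\mathcal{C}$.
\end{definition}

\begin{theorem}[{\cite[Theorem~6]{BTS14}}]\label{th:single}
For a memoryless channel $P_{Y,Z|X}$ with finite alphabets, $(R,G_Z)\in\mathcal{C}$ if and only if the set
\begin{align*}
\mathcal{P}\triangleq\Bigl\{P_X:\sum_xP_X(x)P_{Z|X}(\cdot|x)=G_Z\Bigr\}
\end{align*}
is nonempty and $0\le R\le\max_{P_X\in\mathcal{P}}I(X;Y)$.
\end{theorem}

The maximum is attained because $\mathcal{P}$ is compact and $I(X;Y)$ is continuous in $P_X$. The theorem therefore says that $\mathcal{C}$ equals
\begin{align*}
\mathcal{K}\triangleq\bigl\{(t\,I(X;Y),P_Z): t\in[0,1],\ P_X\text{ a pmf on }\mathcal{X}\bigr\},
\end{align*}
where $(X,Y,Z)\sim P_XP_{Y,Z|X}$. As a continuous image of a compact set, $\mathcal{K}$ is closed.

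\begin{proof}[Proof of Theorem~\ref{th:single}]
\emph{Converse.} Take any $(n,2^{nR})$-code, and let $P_X$ be the average of the pmfs of $X_1,\ldots,X_n$. Then $P_XP_{Y,Z|X}$ is the average of the pmfs of the triples $(X_i,Y_i,Z_i)$. Compute $P_Y$, $P_Z$, $I(X;Y)$, and $\imath$ from this average. The variable $\imath(\mat{X}^n;\mat{Y}^n)$ is almost surely finite, and linearity of expectation gives
\begin{align}
\E{\imath(\mat{X}^n;\mat{Y}^n)}=nI(X;Y),\qquad\E{T_{\mat{Z}^n}}=P_Z.\label{eq:linear}
\end{align}
Since $2^{-\imath}=P_Y^n/P^n_{Y|X}$, the channel law cancels in the following expectation:
\begin{align*}
&\Eb{\abs{\mathcal{M}}^{\ind{\hat M=M}}\,2^{-\imath(\mat{X}^n;\mat{Y}^n)}}\\
&\qquad\le\sum_{\mat{y}^n}P_Y^n(\mat{y}^n)\,\frac1{\abs{\mathcal{M}}}\sum_{m\in\mathcal{M}}\abs{\mathcal{M}}^{\ind{\hat m(\mat{y}^n)=m}}\le2.
\end{align*}
The last step holds because at most one term of the inner sum is $\abs{\mathcal{M}}$ and the others are $1$. Jensen's inequality $\E{\log\xi}\le\log\E{\xi}$ and \eqref{eq:linear} now give
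\begin{align*}
\Pr(\hat M=M)\log\abs{\mathcal{M}}-nI(X;Y)\le1.
\end{align*}
As $\log\abs{\mathcal{M}}\ge nR$, every code satisfies
\begin{align}
\Bigl(\bigl[R\Pr(\hat M=M)-\tfrac1n\bigr]^+,\ \E{T_{\mat{Z}^n}}\Bigr)\in\mathcal{K}.\label{eq:point}
\end{align}
If a sequence of codes achieves $(R,G_Z)$, the points \eqref{eq:point} converge to $(R,G_Z)$, because both $\Pr(\hat M\ne M)$ and $\tv{\E{T_{\mat{Z}^n}}-G_Z}$ are at most $\Delta$. The closed set $\mathcal{K}$ thus contains every achievable pair, and so it contains $\mathcal{C}$.

\emph{Achievability.} Fix $P_X$, put $G_Z=P_Z$, and let $R<I(X;Y)$ or $R=0$. Such pairs $(R,G_Z)$ are dense in $\mathcal{K}$, so it suffices to achieve them. Draw the codewords independently from $P_X^n$ and decode by maximum likelihood. Averaged over the codebook, the triples $(X_i,Y_i,Z_i)$ are i.i.d.\ with pmf $P_XP_{Y,Z|X}$.

Condition on $M$ and on $(\mat{X}^n,\mat{Y}^n)=(\mat{x}^n,\mat{y}^n)$. The likelihood of the codeword of any other message has mean $P_Y^n(\mat{y}^n)$. By Markov's inequality, it is at least $P^n_{Y|X}(\mat{y}^n|\mat{x}^n)$ with probability at most $2^{-\imath(\mat{x}^n;\mat{y}^n)}$. By the union bound, the average of $\Delta$ over codebooks is at most
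\begin{align*}
&\Eb{\min\{1,(\abs{\mathcal{M}}-1)2^{-\imath(\mat{X}^n;\mat{Y}^n)}\}}\\
&\qquad+\E{\tv{T_{\mat{Z}^n}-P_Z}}.
\end{align*}
The factor $\abs{\mathcal{M}}-1$ is less than $2^{nR}$, and is zero if $R=0$. Hence both terms tend to $0$ by \eqref{eq:lln}. For each $n$, keep a codebook whose loss is at most the average.
\end{proof}

Lemmas~7--10 of \cite{BTS14} serve to bring $P_X$ close to the set $\mathcal{P}$ of one fixed target $G_Z$. In \eqref{eq:point} the second coordinate moves with the code, so no such approximation is required.

\section{Multiple Users}\label{sec:multi}
Now two transmitters use the memoryless channel
\begin{align}
P_{Y_1|X_1}P_{Y_2|X_2}P_{Z|X_1,X_2},\label{eq:channel}
\end{align}
and the first can send an index to the second over a noiseless link of rate $R_c$.

\begin{definition}[Code]
An $(n,2^{nR_1},2^{nR_2},2^{nR_c})$-code has independent messages $M_j$, $j\in\{1,2\}$, uniform on sets $\mathcal{M}_j$ of size $\lceil2^{nR_j}\rceil$, and an index set $\mathcal{M}_c$ of size $\lfloor2^{nR_c}\rfloor$. Encoder~1 maps $M_1$ to $\mat{X}_1^n$ and to $M_c\in\mathcal{M}_c$. Encoder~2 maps $(M_2,M_c)$ to $\mat{X}_2^n$. Decoder~$j$ maps $\mat{Y}_j^n$ to $\hat M_j\in\mathcal{M}_j\cup\{e\}$. All these maps are deterministic.
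\end{definition}

The loss is \eqref{eq:loss} with $M=(M_1,M_2)$ and $\hat M=(\hat M_1,\hat M_2)$, and achievability and $\mathcal{C}$ are defined from it as before. Let $\mathcal{R}$ be the set of tuples $(R_1,R_2,R_c,G_Z)$ for which some pmf $P_UP_{X_1|U}P_{X_2|U}$, followed by \eqref{eq:channel}, gives $P_Z=G_Z$ and
\begin{align}
\begin{aligned}
R_1&<I(X_1;Y_1),\qquad R_c>I(U;X_1),\\
R_2&<[I(X_2;Y_2)-I(U;X_2)]^+.
\end{aligned}\label{eq:rates}
\end{align}

\begin{theorem}[{\cite[Theorem~12]{BTS14}}]\label{th:multi}
For a memoryless channel \eqref{eq:channel} with finite alphabets, $\mathcal{C}$ contains the convex hull of $\mathcal{R}$.
\end{theorem}

The proof in \cite{BTS14} picks sequences that are typical in pairs, and it needs the strong Markov lemma of \cite{CPC10} to make them jointly typical. We instead sample each sequence from its exact conditional pmf. The resulting scheme chains the constructions for channel coding, lossy compression, and channels with state in \cite[Secs.~III--V]{LA18}.

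A \emph{table} on a finite set $\mathcal{A}$ is a family $(E_a)_{a\in\mathcal{A}}$ of independent exponential variables of mean $1$. For a pmf $p$ on $\mathcal{A}$, let $s(p)$ minimize $E_a/p(a)$ over the support of $p$. Ties have probability zero and are broken in a fixed order. The next statement is the finite case of \cite[Lemma~2]{LA18}, slightly weakened.

\begin{lemma}\label{lem:match}
Let $V,W$ be finite-valued random variables, and let $p_v,q_w$ be pmfs on $\mathcal{A}$ indexed by their values. Put $A=s(p_V)$. Suppose that $V$ is independent of the table, and that $W$ is conditionally independent of the table given $(V,A)$. Then $A$ has pmf $p_V$ given $V$, and
\begin{align}
\Pr(s(q_W)\ne A)\le\Eb{\min\{1,p_V(A)/q_W(A)\}},\label{eq:match}
\end{align}
where the minimum is $1$ if $q_W(A)=0$.
\end{lemma}

\begin{proof}
For $a\in\mathcal{A}$ and numbers $t_b\ge0$ with $t=\sum_{b\ne a}t_b$,
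\begin{align*}
\Pr(E_b>t_bE_a\text{ for all }b\ne a)=\E{e^{-tE_a}}=\frac1{1+t}.
\end{align*}
Let $p(a)>0$. Taking $t_b=p(b)/p(a)$ gives $\Pr(s(p)=a)=p(a)$, which proves the first claim. If also $q(a)>0$, take $t_b=p(b)/p(a)+q(b)/q(a)$ and put $r=p(a)/q(a)$. The event above now forces $s(p)=s(q)=a$, and $1+t\le(1+r)/p(a)$. Hence
\begin{align*}
\Pr(s(q)\ne a\mid s(p)=a)\le1-\frac1{1+r}\le\min\{1,r\}.
\end{align*}
By the two independence assumptions, the law of the table given $(V,A,W)=(v,a,w)$ is its law given $s(p_v)=a$. Averaging over $(v,a,w)$ gives \eqref{eq:match}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:multi}]
First fix a tuple in $\mathcal{R}$ and a pmf for it. Since $R_2\ge0$, the last inequality in \eqref{eq:rates} holds without the positive part. Write $\delta_m$ for the point mass at $m$, and $\mu_1,\mu_c,\mu_2$ for the uniform pmfs on $\mathcal{M}_1,\mathcal{M}_c,\mathcal{M}_2$. Conditional pmfs given a symbol of probability zero are arbitrary.

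\subsection*{Codebook generation}
Draw independent tables on $\mathcal{M}_1\times\mathcal{X}_1^n$, $\mathcal{M}_c\times\mathcal{U}^n$, and $\mathcal{M}_2\times\mathcal{X}_2^n$. Call their selection maps $s_1$, $s_c$, and $s_2$.

\subsection*{Encoding}
Encoder~1 obtains $\mat{X}_1^n$ and then $M_c$ from
\begin{align*}
(M_1,\mat{X}_1^n)&=s_1\bigl(\delta_{M_1}\times P^n_{X_1}\bigr),\\
(M_c,\mat{U}^n)&=s_c\bigl(\mu_c\times P^n_{U|X_1}(\cdot|\mat{X}_1^n)\bigr).
\end{align*}
Encoder~2 estimates $\mat{U}^n$ and then obtains $\mat{X}_2^n$ from
\begin{align}
(M_c,\hat{\mat{U}}^n)&=s_c\bigl(\delta_{M_c}\times P^n_U\bigr),\nonumber\\
(M_2,\mat{X}_2^n)&=s_2\bigl(\delta_{M_2}\times P^n_{X_2|U}(\cdot|\hat{\mat{U}}^n)\bigr).\label{eq:enc2}
\end{align}

\subsection*{Decoding}
Decoder~$j$ outputs the first component of
\begin{align*}
s_j\bigl(\mu_j\times P^n_{X_j|Y_j}(\cdot|\mat{Y}_j^n)\bigr).
\end{align*}
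Every realization of the tables defines a deterministic code.

\subsection*{Analysis of the error probability}
Consider an ideal system in which \eqref{eq:enc2} uses $\mat{U}^n$ in place of $\hat{\mat{U}}^n$. With the same messages, tables, and channel noise, the two systems agree whenever $\hat{\mat{U}}^n=\mat{U}^n$. Their losses, averaged over the tables, therefore differ by at most $2\Pr(\hat{\mat{U}}^n\ne\mat{U}^n)$.

In the ideal system, apply Lemma~\ref{lem:match} to the three tables in order, with the following choices.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{c|c|c|c}
 & $V$ & $W$ & $p_V(A)/q_W(A)$\\\hline
$s_1$ & $M_1$ & $\mat{Y}_1^n$ & $\abs{\mathcal{M}_1}\,2^{-\imath(\mat{X}_1^n;\mat{Y}_1^n)}$\\
$s_c$ & $\mat{X}_1^n$ & $M_c$ & $\abs{\mathcal{M}_c}^{-1}2^{\imath(\mat{U}^n;\mat{X}_1^n)}$\\
$s_2$ & $(M_2,\mat{X}_1^n,\mat{U}^n)$ & $\mat{Y}_2^n$ & $\abs{\mathcal{M}_2}\,2^{\imath(\mat{U}^n;\mat{X}_2^n)-\imath(\mat{X}_2^n;\mat{Y}_2^n)}$
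\end{tabular}
\end{center}
The hypotheses hold in each row: $V$ is a function of the messages and the earlier tables, while $W$ is either a component of $A$ or is produced from $A$ by the channel $P^n_{Y_j|X_j}$.

By the first claim of the lemma, $(\mat{X}_1^n,\mat{U}^n,\mat{X}_2^n)$ has pmf $P^n_{X_1}P^n_{U|X_1}P^n_{X_2|U}$. These sequences and the three channel outputs are thus exactly i.i.d.\ with the chosen joint pmf. By \eqref{eq:lln}, $\E{\tv{T_{\mat{Z}^n}-G_Z}}\to0$. By \eqref{eq:lln} and \eqref{eq:rates}, the three ratios in the last column tend to $0$ in probability. Then \eqref{eq:match} shows that
\begin{align*}
\Pr(\hat M_1\ne M_1),\quad\Pr(\hat{\mat{U}}^n\ne\mat{U}^n),\quad\Pr(\hat M_2\ne M_2)
\end{align*}
all tend to $0$. So the average loss of the actual system tends to $0$. For each $n$, keep tables whose loss is at most the average.

Finally, take a convex combination of finitely many tuples of $\mathcal{R}$ with weights $\lambda_k>0$. Run the same scheme, using the pmf of the $k$th tuple on $\lambda_kn+O(1)$ of the coordinates. All pmfs on sequences remain products, and \eqref{eq:lln} applies to each group of coordinates. The rates, the mutual informations, and $G_Z$ are replaced by their weighted averages. These satisfy the same strict inequalities, so the analysis is unchanged.
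\end{proof}

One may also read \eqref{eq:rates} as admitting $R_2=0$ when the positive part vanishes, and the proof covers this reading too. On the coordinates assigned to such tuples, let Encoder~2 sample from the product of the $P_{X_2|U}$ with a fourth table that has no message index. Let $s_2$ and Decoder~2 work on the remaining coordinates. The joint pmf of the ideal system is unchanged, and the third ratio involves only groups in which the strict inequality holds. If there is no such group, then $\abs{\mathcal{M}_2}=1$ and Decoder~2 cannot err.

\section{Conclusion}\label{sec:concl}
For finite alphabets, the single-user region follows from two properties shared by the information density and the interference type. Under an arbitrary code, their means depend only on the average input pmf, which gives the converse. Under a random code, they obey the law of large numbers, which gives achievability. Exact sampling carries the second property over to two coordinated users and yields the inner bound of \cite{BTS14}. We make no claim about the tightness of that bound.

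\end{document}
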